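# Dimension-wise Medians Are Universal for Deep Message Passing with Constant Bias and One Third Adversarial Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust aggregation function limits the effect of adversarial edges in one layer of a Graph Neural Network (GNN), but its bias can accumulate over the layers. We characterize when this accumulation can be prevented. The task is to recover the location of a cluster of features that are $L$ hops away, while up to a third of the incoming edges of every node are adversarial. Features lie in a sufficiently large ball of an arbitrary normed space. We allow any $L$-layer network with $b$-bit states whose weights are shared by all nodes. The weights may be random and hidden from the attacker.

We show that if such a network has bias $D$ at a depth of at least $CD^5\log^2(2bD)$, then one *linear* layer, followed by *dimension-wise medians* and a linear programming readout, has bias $3D$ at every depth, using $b^{O(D)}$ bits. Hence constant bias at polynomial width is possible exactly for the norms that embed linearly, with constant distortion, into an $\ell_\infty$ space of polynomial dimension. For the Euclidean norm on $\mathbb R^d$, fixed degree, and width at least a fixed polynomial in $d$ and the feature range, the optimal bias is $\Theta\big(1+\sqrt{\min\{L,d\}/\log b}\big)$.

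## 1 Introduction

Geisler, Zügner and Günnemann [1] proposed to defend GNNs against structure attacks by aggregating with a robust location estimator. Their Soft Medoid has the optimal breakdown point of $1/2$. Their motivation was the distortion that builds up over successive layers, whereas their guarantee concerns a single aggregation.

A single aggregation is easy to protect in any norm. Suppose that $n-f>n/2$ of $n$ inputs lie within distance 1 of a point $\mu$. Select the input that is the center of the smallest ball containing $n-f$ inputs. This ball has radius at most 2 and contains a clean input, so the error is at most 3. After $L$ layers, however, the same argument gives only $3^L$.

The dimension-wise median behaves differently. It never leaves the bounding box of the clean inputs, so its $\ell_\infty$ error does not accumulate. The same holds for any norm whose unit ball is close to a polytope with few facets, if we use one channel per facet. A trained network has many more options. It can encode features nonlinearly, carry confidence scores or lists of candidates, change its rule from layer to layer, and use secret randomness. We ask whether any of these helps.

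For constant bias we show that they do not, up to a polynomial in the width. Consider a network with shared weights that transports a location over $L$ hops, tolerates one third adversarial edges, and accepts a sufficiently large range of features. If $L$ is at least a large multiple of $\log^2 b$, its existence forces the norm to be close to a polyhedral norm with polynomially many facets (Theorem 1). Dimension-wise medians then achieve its bias up to a factor of 3. They do so deterministically, on every graph, and up to the breakdown point of $1/2$.

The inequality behind this result is also sharp when the bias is large. For Euclidean features, fixed degree and sufficient polynomial width, it determines the optimal bias in this model at every depth (Theorem 2).

## 2 Robust aggregation over many layers

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, a degree $n$, and a budget $f$ with
$$n/3\le f<n/2 .\tag{1}$$
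We assume (1) in all theorems and corollaries. The smallest example is $n=3$, $f=1$.

Consider the complete $n$-ary tree of height $L$. Each leaf $v$ carries a feature $x_v$ with $\|x_v\|\le R$, and the other nodes carry none. A *network of width $b$* computes
$$h^{(0)}_v=\mathrm{ENC}_\theta(x_v),\qquad h^{(l)}_v=\mathrm{AGG}^{(l)}_\theta\big(h^{(l-1)}_{v_1},\dots,h^{(l-1)}_{v_n}\big),\qquad t(X)=\mathrm{DEC}_\theta\big(h^{(L)}_{\rm root}\big).\tag{2}$$
Here $v_1,\dots,v_n$ are the children of a node $v$ of height $l$. All states lie in $\{0,1\}^b$, and $t(X)\in\mathbb R^d$. The maps are measurable and otherwise arbitrary. The parameter $\theta$ is shared by all nodes and may be random.

Equation (2) covers every $L$-layer message passing GNN with $b$-bit states and no node identifiers, also on the undirected tree. Before layer $l$, neither a node of height $l$ nor its parent has received anything from a leaf, so their states can be absorbed into $\mathrm{AGG}^{(l)}_\theta$.

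An input $X$ is *clean for $\mu$* if we can delete at most $f$ child edges at each node so that every leaf still attached to the root satisfies $\|x_v-\mu\|\le 1$. The deleted edges are those inserted by the attacker. They lead to ordinary nodes that run the same network.

**Definition.** A network has *bias at most $D$* if $\Pr_\theta[\|t(X)-\mu\|\le D]\ge 2/3$ for every $\mu$ and every $X$ that is clean for $\mu$.

The attacker thus commits to $X$ without seeing $\theta$. A constant input is clean for two centers at distance 2, so always $D\ge1$. Requiring the guarantee on only one tree makes the lower bounds stronger. The model does not include independent noise at each node, rewiring of the graph, or additional layers in which nodes query their descendants.

We say that linear functionals $u_1,\dots,u_w$ have *distortion at most $\Lambda$* if
$$\|y\|/\Lambda\le\max_j|u_j(y)|\le\|y\|\qquad\text{for all }y\in\mathbb R^d.\tag{3}$$
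Throughout, $\kappa=4000\,b$, and $C$ denotes a sufficiently large absolute constant.

## 3 Robustness analysis

Our main result extracts a linear map from an arbitrary robust network.

**Theorem 1.** *Suppose that a network (2) of width $b$ has bias at most $D$, where $R\ge200\,d^2D^2$ and $L\ge CD^5\ln^2(2bD)$. Then there are $w\le d\,(8\kappa)^{51D}$ linear functionals of distortion at most $5D/4$. The median network built from them in Section 4 has width at most $(8\kappa)^{52D}=b^{O(D)}$ and bias at most $3D$ at every depth.*

The proof rests on the following lemma. It says that a robust network can exist only if averages of long random vectors stay long with a probability that is not too small.

**Lemma 1.** *Suppose that a network (2) of width $b$ has bias at most $D$, where $R\ge10d^2$. Let $\xi$ be a finitely supported symmetric random vector with $D<\|\xi\|\le R/(2d)$, and let $\xi_1,\xi_2,\dots$ be independent copies. For every power of two $s$ with $3s\ln\kappa\le L$,*
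$$\Pr\left[\Big\|\frac{\xi_1+\dots+\xi_s}{s}\Big\|>1\right]>\kappa^{-s}.\tag{4}$$

Appendix A contains the full proofs. We first describe the mechanism.

*Proof sketch.* The attacker wants to hide the center $z+\xi$ from a root that may know $z$. It mixes the center with decoys $z+\xi_a$, so that there are $k\gg b$ candidates. With a third of the edges, it can make all candidates plausible at the root, provided that each *pair* of candidates is plausible in some subtree. The subtree for a pair is placed at the pair's midpoint. There the attacker has to hide only the offset $(\xi_a-\xi_c)/2$, which is the same problem for an average of two copies of $\xi$.

Each step of this recursion doubles the number of copies and roughly squares the number of decoys. After $\log_2 s$ steps, fewer than $\kappa^s$ offsets remain, each an average of $s$ copies. If (4) fails, then with high probability they all have norm at most 1. The input is then clean, although the root cannot distinguish $z+\xi$ from $z-\xi$.

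For Theorem 1, we show that a long average is witnessed by a functional that depends on only a few of its terms. This functional must be large on many other terms. By (4), every distribution on vectors slightly longer than $D$ is therefore detected by some functional with probability $b^{-O(D)}$. The minimax theorem gives one short list of functionals that detects all such vectors. $\square$

**Corollary 1.** *For a sequence of norms on $\mathbb R^d$, $d=1,2,\dots$, the following are equivalent.*

1. *There are a constant $D$ and a polynomial bound on $b$ such that, for $R=200d^2D^2$, networks (2) of bias at most $D$ exist at every depth.*
2. *There are polynomially many linear functionals of bounded distortion.*

Theorem 1 gives (1)$\Rightarrow$(2), already from networks of depth $O(\log^2 d)$. Proposition 1 below gives the converse.

## 4 Instantiating the median network

Given functionals that satisfy (3), the *median network* has three parts.

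1. **Encoder.** Compute $u_1(x_v),\dots,u_w(x_v)$ and round each value to the nearest multiple of $2/5$.
2. **Aggregation.** In each layer and channel, take the lower weighted median of the incoming values.
3. **Readout.** Given the final state $h$, return any $y$ with $|u_j(y)-h_j|\le6/5$ for all $j$, or $0$ if there is none. This is a linear program.

Its width is at most $w\lceil\log_2(5R+2)\rceil$, and its guarantee is not restricted to trees.

**Proposition 1.** *Consider any directed graph with nonnegative edge weights and node sets $V_0,\dots,V_L$. Suppose that the features in $V_0$ are within distance 1 of $\mu$, and that every node of $V_l$ receives more than half of its incoming weight from $V_{l-1}$. Then after $L$ layers every node of $V_L$ outputs a point within $12\Lambda/5$ of $\mu$.*

*Proof.* A weighted median lies in every interval that carries more than half of the weight. By induction, channel $j$ of each node of $V_l$ is within $6/5$ of $u_j(\mu)$ after layer $l$. Thus $\mu$ is feasible for the readout, and every feasible $y$ has $\max_j|u_j(y-\mu)|\le12/5$. Now apply (3). $\square$

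The aggregation can also be the Soft Medoid of [1], applied to *each channel separately*. For scalars $y_i$, it returns their average with weights proportional to $e^{-c(y_i)/T}$, where $c(y)=\sum_i|y_i-y|$.

**Proposition 2.** *In Proposition 1, let the graph be unweighted, and let each node of $V_l$ have at most $f$ in-neighbors outside $V_{l-1}$. The conclusion still holds if we omit the rounding and use the channel-wise Soft Medoid with temperature $0<T\le1/(2fL)$.*

*Proof.* Let an interval $I$ contain the inputs from $V_{l-1}$. They form a strict majority, so $c(y)\ge\min c+\operatorname{dist}(y,I)$. The minimum of $c$ is attained at an input. Hence an input at distance $\tau$ from $I$ has normalized weight at most $e^{-\tau/T}$. The output is therefore within $f\max_\tau\tau e^{-\tau/T}=fT/e\le1/(5L)$ of $I$. After $L$ layers each channel is within $6/5$ of $u_j(\mu)$, and we conclude as before. $\square$

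## 5 Evaluation for common norms

### 5.1 The Euclidean norm

For Euclidean features, Lemma 1 is sharp at every depth.

**Theorem 2.** *Let the norm be Euclidean and $R\ge10d^2$. Every network (2) of bias at most $D$ satisfies*
$$D^2\ge\frac{\min\{L/768,\ d/64\}}{\ln(4000\,b)}.$$
*If $b\ge\max\{Cd^4,R\}$, then a random linear layer, followed by dimension-wise medians and a linear programming readout, has width at most $b$ and bias $O\big(1+\sqrt{\min\{L\ln n,d\}/\ln b}\big)$. For such $b$ and fixed $n$, the optimal bias is therefore*
$$\Theta\left(1+\sqrt{\frac{\min\{L,d\}}{\ln b}}\right).$$

The proof is in Appendix B. Constant bias thus requires width $\exp(\Omega(\min\{L,d\}))$, even with secret weights. The upper bound also shows that Theorem 1 needs a condition on the depth, since polynomial width gives constant bias for $L=O(\log b)$ and fixed $n$.

### 5.2 The $\ell_p$ norms

**Corollary 2.** *Under the assumptions of Theorem 1 for the $\ell_p$ norm, $1\le p<\infty$,*
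$$d\le C\,(4D)^{\max\{p,2\}}\,D\ln b .$$
*Consequently, the conditions of Corollary 1 hold for $p=p(d)$ if and only if $p=\Omega(\log d)$.*

The proof is also in Appendix B. For example, at $p=\log d/\log\log d$, constant bias at all depths already requires width $\exp(d^{1-o(1)})$.

## 6 Related work

**Robust aggregation in GNNs.** The dimension-wise median is a baseline in [1]. It was later used directly [2] and as the center of the Soft Median [3]. Hou et al. [4] relate several defenses to $\ell_1$ smoothing and study how their bias grows with the attack budget. These works analyze particular architectures, whereas Theorem 1 applies to every network of the form (2). Width bottlenecks without an attacker were studied in [5, 6], and our tree task is in the spirit of [6].

**Robust statistics and Byzantine agreement.** For a single aggregation, efficient estimators avoid the $\sqrt d$ error of the dimension-wise median [7, 8]. Agreement protocols use validity conditions that are preserved under iteration. Staying in the convex hull of the clean inputs requires an adversarial fraction below $1/(d+1)$ [9]. Staying in their bounding box does not, and gives a $2\sqrt d$-approximation of the centroid [10]. The closest formulation to ours is the relaxed minimum enclosing ball validity of Cambus et al. [11]. Proposition 1 is the familiar argument for box validity. Our contribution is its converse.

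**Characterizations by linear maps.** Nachbin [12] showed that, in finite dimension, only $\ell_\infty$ spaces have the property that pairwise intersecting balls share a point. Theorem 1 is an approximate relative in which the linear structure must be recovered from arbitrary bit strings. Its form is inspired by the equivalence of sketching and embedding for norms [13] and by the universality of linear sketches [14].

**Techniques.** Passing from pairs to large sets with a majority operation is the argument of Baker and Pixley [15]. Hiding one instance among many is the idea behind round elimination [16], and our use of the Hellinger distance follows [17]. The sparsification in Appendix A.4 is Maurey's empirical method [18]. To our knowledge, the midpoint recursion and inequality (4) are new.

## 7 Conclusion

For networks with shared weights that transport a location over many hops against one third adversarial edges, constant bias at polynomial width is a property of the norm. On a sufficiently large feature range, it is achievable exactly when medians of linear channels achieve it.

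Three questions remain open. We do not know whether the exponent in $b^{O(D)}$ must grow with $D$. Our proof does not cover adversarial fractions below $1/3$. Finally, node identifiers, private randomness, or feedback from ancestors may add power beyond (2).

## Broader Impact

This work is theoretical. It suggests that defenses for long-range tasks should learn a polyhedral embedding geometry. Our attacks use very large trees and our constants are not optimized, so the results do not predict accuracy on current benchmarks.

## References

[1] S. Geisler, D. Zügner, S. Günnemann. Reliable graph neural networks via robust aggregation. NeurIPS, 2020.

[2] L. Chen et al. Understanding structural vulnerability in graph convolutional networks. IJCAI, 2021.

[3] S. Geisler et al. Robustness of graph neural networks at scale. NeurIPS, 2021.

[4] Z. Hou, R. Feng, T. Derr, X. Liu. Robust graph neural networks via unbiased aggregation. NeurIPS, 2024.

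[5] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[6] U. Alon, E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[8] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[9] H. Mendes, M. Herlihy, N. Vaidya, V. Garg. Multidimensional agreement in Byzantine systems. Distributed Computing, 2015.

[10] M. Cambus, D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741.

[11] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887.

[12] L. Nachbin. A theorem of the Hahn–Banach type for linear transformations. Trans. AMS, 1950.

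[13] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC, 2015.

[14] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[15] K. Baker, A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z., 1975.

[16] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[17] Z. Bar-Yossef, T. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[19] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

## A Proof of the universality of the median network

### A.1 Preliminaries

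We use the following standard facts. The $\varepsilon_i$ are independent uniform signs.

- **Auerbach's lemma.** Every norm on $\mathbb R^d$ has a basis of unit vectors whose coordinate functionals have dual norm 1.
- **Nets.** A sphere of radius $\rho$ contains a $\gamma$-net of size at most $(1+2\rho/\gamma)^d$.
- **Hellinger distance.** Let $H^2(P,Q)=1-\sum_h\sqrt{P(h)Q(h)}$. Then $H$ is a metric. Its square is jointly convex, is subadditive over product measures, and does not increase under a common map. Moreover, $H^2\le\frac12\mathrm{KL}$ and $\mathrm{TV}\le\sqrt2\,H$.
- **Information.** If $\eta_1,\dots,\eta_k$ are independent and $h$ takes at most $2^b$ values, then $\sum_a I(h;\eta_a)\le b\ln2$.
- **Hoeffding's inequality.** $\Pr[\sum_ia_i\varepsilon_i>r]\le\exp\big(-r^2/(2\sum_ia_i^2)\big)$ for $r>0$.
- **Symmetrization.** For bounded i.i.d. vectors, $\mathbb E\|\sum_i(y_i-\mathbb Ey_i)\|\le2\,\mathbb E\|\sum_i\varepsilon_iy_i\|$.

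### A.2 Proof of Lemma 1

Write $s=2^J$, and let $\nu_j$ be the law of the average of $2^j$ independent copies of $\xi$. Since $\xi$ is symmetric,
$$\eta,\eta'\sim\nu_j\text{ independent}\quad\Longrightarrow\quad(\eta-\eta')/2\sim\nu_{j+1}.\tag{5}$$
Suppose that (4) fails, that is,
$$\nu_J\{\|\eta\|>1\}\le\kappa^{-s}.\tag{6}$$
We construct a random input, independent of $\theta$, that contradicts the bias guarantee.

**Step 1: a torus of features.** Let $e_1,\dots,e_d$ be an Auerbach basis and put $M=R/d\ge10d$. Let $\mathbb T$ be the quotient of $\mathbb R^d$ by the lattice generated by the vectors $2Me_i$, with the quotient distance. We identify $\mathbb T$ with
$$\Big\{\sum_ia_ie_i:\ -M\le a_i<M\Big\}.$$
These representatives have norm at most $R$, so they are admissible features.

Nonzero lattice vectors have norm at least $2M$, and $\|2\xi\|\le M$. Hence, for $z\in\mathbb T$ and $\eta$ in the support of $\nu_0$,
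$$\operatorname{dist}_{\mathbb T}(z+\eta,z-\eta)=2\|\eta\|>2D.\tag{7}$$

**Step 2: combining pairs.** For $k\ge1000$, the *$k$-gadget* is a complete $n$-ary tree of height $\Delta=\lfloor3\ln k\rfloor$ whose nodes are labeled by subsets of $[k]$. The root has label $[k]$.

At a node with label $S$, split the children into three groups of size at most $f$, which is possible by (1). Split $S$ into parts $S_1,S_2,S_3$ whose sizes differ by at most one. The children in group $g$ receive the label $S\setminus S_g$.

A child's label $S'$ has $|S'|\le\lceil2|S|/3\rceil$, so $|S'|-2\le\frac23(|S|-2)$. Since $(2/3)^\Delta(k-2)<1$, every bottom label has at most two elements. For each bottom node, fix a pair $\{a,c\}\subseteq[k]$ that contains its label.

Given one input $X_{\{a,c\}}$ for each pair, all of the same height, the gadget places a copy of $X_{\{a,c\}}$ at every bottom node assigned to that pair. It has two properties.

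- **(G1)** For each $a\in[k]$, we can delete at most $f$ child edges per gadget node so that every remaining bottom node holds an input $X_{\{a,c\}}$ for some $c$. To do so, keep the nodes whose label contains $a$.
- **(G2)** For fixed $\theta$, the state at the top is a fixed function of the $\binom k2$ states produced by the inputs $X_{\{a,c\}}$. Indeed, copies of an input produce the same state because the weights are shared.

**Step 3: null and planted inputs.** Put $k_j=\kappa^{2^j}/4$, so that $k_0=1000b$ and $k_{j+1}=4k_j^2$. The heights of the $k_j$-gadgets for $j<J$ sum to at most $3s\ln\kappa\le L$. Let $L'$ be $L$ minus this sum.

For $z\in\mathbb T$ and $\eta$ in the support of $\nu_j$, we define random inputs $\mathsf N_j(z)$ and $\mathsf P_j(z,\eta)$ by downward induction on $j$. For $j=J$, both are the tree of height $L'$ with all features equal to $z$. For $j<J$, write $k=k_j$.

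- **Null input $\mathsf N_j(z)$.** Draw $\eta_1,\dots,\eta_k$ independently from $\nu_j$, and let $z_{ac}=z+(\eta_a+\eta_c)/2$. Independently for each pair, draw $X_{\{a,c\}}\sim\mathsf N_{j+1}(z_{ac})$. Combine these inputs with the $k$-gadget.
- **Planted input $\mathsf P_j(z,\eta)$.** Draw a uniform index $a^*\in[k]$, set $\eta_{a^*}=\eta$, and draw the other $\eta_c$ independently from $\nu_j$. Proceed as above, except that for each $c\ne a^*$,
$$X_{\{a^*,c\}}\sim\mathsf P_{j+1}\big(z_{a^*c},\,(\eta-\eta_c)/2\big).$$

Because $z_{a^*c}+(\eta-\eta_c)/2=z+\eta$, the two arguments have the same sum in all planted calls.

Our input is $X\sim\mathsf P_0(z,\eta)$, where $z$ is uniform on $\mathbb T$ and $\eta\sim\nu_0$ is independent of $z$. Let $\mu$ be the representative of $z+\eta$.

**Step 4: the input is usually clean.** Apply (G1) with the index $a^*$ in every planted call. Each remaining leaf belongs to a call $\mathsf P_J(z',\eta')$, and its feature is $z'=\mu-\eta'$ in $\mathbb T$.

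There are $\prod_{j<J}(k_j-1)\le\kappa^{s-1}$ such calls. Index them by the rank of $c$ in $[k_j]\setminus\{a^*\}$ at each level. By (5), the offset $\eta'$ of each call has law $\nu_J$. By (6) and a union bound, all these offsets have norm at most 1, except with probability $1/\kappa$.

The point $\mu$ is uniform. Its coordinates therefore all lie in $(-M+1,M-1)$, except with probability $d/M\le1/10$. If both events hold, then each $\mu-\eta'$ is its own representative, and $X$ is clean for $\mu$. The bias guarantee gives
$$\Pr\big[\operatorname{dist}_{\mathbb T}(t(X),z+\eta)\le D\big]\ge\tfrac23\big(1-\tfrac1{10}-\tfrac1{4000}\big)>0.59.\tag{8}$$

**Step 5: the root learns little about $\eta$.** Fix $\theta$. Let $Q_j^z$ and $P_j^{z,\eta}$ be the laws of the top state on $\mathsf N_j(z)$ and $\mathsf P_j(z,\eta)$. Define
$$E_j=\mathbb E\,H^2\big(P_j^{z,\eta},Q_j^z\big),$$
where $z$ is uniform and $\eta\sim\nu_j$ is independent of $z$. Clearly $E_J=0$.

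For $j<J$, let $\tilde Q_j^{z,\eta}$ be the law of the top state when we set $\eta_{a^*}=\eta$ as in the planted input, but use null inputs for *all* pairs. This is the average over $a$ of the law of the null state $h$ conditioned on $\eta_a=\eta$. For each fixed $z$, convexity and the information bound give
$$\mathbb E_\eta H^2\big(\tilde Q_j^{z,\eta},Q_j^z\big)\le\frac1{2k_j}\sum_aI(h;\eta_a)\le\frac b{2k_j}.\tag{9}$$

To compare $P_j^{z,\eta}$ with $\tilde Q_j^{z,\eta}$, condition on $a^*$ and all $\eta_c$. The states of the pair inputs are then independent, and their laws differ only for the pairs containing $a^*$. By (G2), subadditivity and joint convexity,
$$H^2\big(P_j^{z,\eta},\tilde Q_j^{z,\eta}\big)\le\mathbb E\sum_{c\ne a^*}H^2\Big(P_{j+1}^{z_{a^*c},\,(\eta-\eta_c)/2},\,Q_{j+1}^{z_{a^*c}}\Big).\tag{10}$$
Now average over $z$ and $\eta$. Given $\eta$ and $\eta_c$, the point $z_{a^*c}$ is uniform on $\mathbb T$. It is therefore independent of $(\eta-\eta_c)/2$, which has law $\nu_{j+1}$. So the right side of (10) has mean $(k_j-1)E_{j+1}$.

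The triangle inequality, with (9) and (10), yields
$$E_j\le2k_jE_{j+1}+b/k_j .$$
Since $k_{j+1}=4k_j^2$, downward induction gives $E_j\le2b/k_j$. In particular,
$$\mathbb E\,\mathrm{TV}\big(P_0^{z,\eta},Q_0^z\big)\le\sqrt{2E_0}\le\sqrt{0.004}<0.07.\tag{11}$$

**Step 6: contradiction.** If the root state is drawn from $Q_0^z$, then the output is independent of $\eta$ given $z$. By (7), it is within torus distance $D$ of at most one of $z+\eta$ and $z-\eta$. As $\eta$ is symmetric, the event in (8) then has probability at most $1/2$.

By (11), this event has probability less than $0.57$ on the planted input. That holds for every $\theta$ and contradicts (8). $\square$

### A.3 Signed averages are short

From now on we work under the assumptions of Theorem 1. Set
$$m=\big\lceil2\cdot10^4D^4\ln(200D\kappa)\big\rceil,$$
and let $s$ be the power of two with $50Dm\le s<100Dm$. For $C$ large enough we have $3s\ln\kappa\le L$. Also $R/(2d)\ge100D^2$. Lemma 1 therefore applies, with this $s$, to every finitely supported symmetric $\xi$ with $D<\|\xi\|\le100D^2$.

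**Lemma 2.** *All vectors $y_1,\dots,y_m$ of norm at most 1 satisfy*
$$\mathbb E\Big\|\frac1m\sum_{i=1}^m\varepsilon_iy_i\Big\|\le\frac1{50D}.$$

*Proof.* Suppose not, and let $Z=\frac1m\sum_i\varepsilon_iy_i$. Since $\|Z\|\le1$, the event $\|Z\|>1/(100D)$ has probability at least $1/(100D)$. Let $\xi$ be $100D^2Z$ conditioned on this event. Then $\xi$ is symmetric and $D<\|\xi\|\le100D^2$.

First consider $s$ unconditioned copies of $100D^2Z$, with signs $\varepsilon_{ir}$. The norm of their average is at most
$$\frac{100D^2}{ms}\sum_i\Big|\sum_r\varepsilon_{ir}\Big|=\frac{100D^2}{ms}\max_{\sigma\in\{\pm1\}^m}\sum_{i,r}\sigma_i\varepsilon_{ir}.$$
By Hoeffding's inequality, it exceeds 1 with probability at most $2^m\exp\big(-ms/(2\cdot10^4D^4)\big)$. Conditioning the copies multiplies this bound by at most $(100D)^s$. Using $m\le s$, we obtain
$$\Pr\Big[\Big\|\frac1s\sum_r\xi_r\Big\|>1\Big]\le\Big(200D\,e^{-m/(2\cdot10^4D^4)}\Big)^s\le\kappa^{-s}.$$
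This contradicts Lemma 1. $\square$

### A.4 Proof of Theorem 1

Put $\gamma=1/24$, $\rho=(1+\gamma)D$ and $\pi=(8\kappa)^{-50D}$. Let $Y$ be a $\gamma$-net in the sphere of radius $\rho$, with $|Y|\le(51D)^d$. We say that a functional $u$ of dual norm at most 1 *detects* $y$ if $|u(y)|>1-3\gamma$.

**Step 1: every distribution on $Y$ is detected.** We claim that for every distribution on $Y$, some functional detects a random point with probability greater than $\pi$.

Suppose that this fails for some distribution, and let $\xi$ be a point drawn from it, multiplied by an independent uniform sign. Let $\bar\xi$ be the average of $s$ independent copies of $\xi$.

Fix the values $\xi_1,\dots,\xi_s$ and sample $m$ of them with replacement. By symmetrization and Lemma 2, the expected distance of their average from $\bar\xi$ is at most $2\rho/(50D)=\gamma$. Hence some multiset $A$ of $m$ indices has an average $\bar\xi_A$ with $\|\bar\xi_A-\bar\xi\|\le\gamma$.

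For every multiset $A$, choose a functional $u_A$ of dual norm 1 with $u_A(\bar\xi_A)=\|\bar\xi_A\|$, as a function of $\bar\xi_A$ alone. If $\|\bar\xi\|>1$, the multiset above satisfies
$$u_A(\bar\xi)\ge\|\bar\xi_A\|-\gamma>1-2\gamma .$$
An undetected term has $u_A(\xi_i)\le1-3\gamma$, and every term has $u_A(\xi_i)\le\rho$. So $u_A$ detects at least $\gamma s/\rho=s/(25D)$ of the terms. At least $s/(25D)-m\ge s/(50D)$ of them have indices outside $A$.

Now fix $A$ and condition on the terms indexed by $A$. The other terms are independent, and $u_A$ detects each with probability at most $\pi$. It detects at least $s/(50D)$ of them with probability at most $2^s\pi^{s/(50D)}$. There are $\binom{s+m-1}{m}\le4^s$ multisets, so
$$\Pr[\|\bar\xi\|>1]\le8^s\pi^{s/(50D)}=\kappa^{-s}.$$
This contradicts Lemma 1 and proves the claim.

**Step 2: a short list of functionals.** Only finitely many subsets of $Y$ can occur as detected sets. By the minimax theorem for finite games, there is a distribution on functionals that detects each $y\in Y$ with probability at least $\pi$. Draw
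$$w=\big\lceil(d\ln(51D)+1)/\pi\big\rceil\le d\,(8\kappa)^{51D}$$
independent functionals from it. Since $|Y|(1-\pi)^w<1$, some outcome $u_1,\dots,u_w$ detects every point of $Y$.

Every $y$ of norm $\rho$ is within $\gamma$ of $Y$, so $\max_j|u_j(y)|\ge1-4\gamma=5/6$. By homogeneity, (3) holds with $\Lambda=6\rho/5=5D/4$.

**Step 3: bias and width.** For a clean input, let $V_l$ be the nodes of height $l$ that remain attached to the root. Since $f<n/2$, Proposition 1 applies and gives bias at most $12\Lambda/5=3D$.

To bound the width, run the original network on the constant input $\mu$, with $\mu$ uniform in the ball of radius $R$. For each $\theta$ there are at most $2^b$ outputs, so comparing volumes gives $2^b(D/R)^d\ge2/3$. As $R/D\ge\sqrt{200R}$, it follows that
$$d\lceil\log_2(5R+2)\rceil\le d\log_2(200R)\le2b+2\le4b .$$
In particular $b\ge2$. The median network therefore has width at most $4b\,(8\kappa)^{51D}\le(8\kappa)^{52D}$. $\square$

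## B Proofs for common norms

### B.1 Proof of Theorem 2

**Lower bound.** Suppose that $L\ge768D^2\ln\kappa$ and $d\ge64D^2\ln\kappa$. Let $\xi=\frac{2D}{\sqrt d}(\varepsilon_1,\dots,\varepsilon_d)$, so that $D<\|\xi\|=2D\le R/(2d)$. Let $s$ be the power of two in $[128D^2,256D^2)$. Then $3s\ln\kappa\le L$.

If the average $\bar\xi$ of $s$ copies has norm greater than 1, then $\langle u,\bar\xi\rangle>1/2$ for some $u$ in a fixed $\frac12$-net of the unit sphere. By Hoeffding's inequality,
$$\Pr[\|\bar\xi\|>1]\le5^de^{-sd/(32D^2)}\le e^{-sd/(64D^2)}\le\kappa^{-s}.$$
This contradicts Lemma 1.

**Upper bound.** Let $w=\lfloor\sqrt b\rfloor$, and let $\theta$ consist of independent standard Gaussian vectors $g_1,\dots,g_w$. Channel $j$ stores $\langle g_j,x_v\rangle$, clipped to $[-Rw,Rw]$ and rounded to the nearest integer. This takes $O(w\log(Rw))\le b$ bits. Every layer takes channel-wise lower medians. Put
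$$\tau_1=\sqrt d+\sqrt{2\ln(9w)},\qquad\tau_2=\sqrt{2\ln(18wn^L)},\qquad\tau=\min\{\tau_1,\tau_2\}.$$
The readout returns any $y$ with $|\langle g_j,y\rangle-h_j|\le\tau+\frac12$ for all $j$, or $0$ if there is none.

Fix an input that is clean for $\mu$, together with the edges to be deleted. Each of the following events has probability at least $8/9$.

1. All $\|g_j\|\le\tau_1$. This follows from Gaussian concentration. Since $\tau_1\le w$, nothing is clipped on this event.
2. $|\langle g_j,x_v-\mu\rangle|\le\tau_2$ for all $j$ and all remaining leaves $v$. This follows from a union bound over at most $wn^L$ pairs.
3. Every unit vector $y$ has $\max_j\langle g_j,y\rangle\ge\frac12\sqrt{\ln w}$.

For the third event we use the $\varepsilon$-net theorem [19]: with probability at least $8/9$, a sample of size $O\big(\frac dq\log\frac{2d}q\big)$ meets every halfspace in $\mathbb R^d$ of measure at least $q$. The halfspaces in question have Gaussian measure at least $q=w^{-1/4}$ for large $w$. The condition $b\ge Cd^4$ makes $w$ large enough for both statements.

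On the first two events, medians keep channel $j$ of every remaining node within $\tau+\frac12$ of $\langle g_j,\mu\rangle$. So $\mu$ is feasible for the readout. On the third event, the output $y$ then satisfies
$$\|y-\mu\|\le\frac{2\tau+1}{\frac12\sqrt{\ln w}}=O\left(1+\sqrt{\frac{\min\{L\ln n,\,d\}}{\ln b}}\right).\qquad\square$$

### B.2 Proof of Corollary 2

Let $u_1,\dots,u_w$ be given by Theorem 1, and put $r=\lceil\ln(2w)\rceil=O(D\ln b)$. We may assume $r<d$, since otherwise the claimed bound holds. Let $y$ be a uniform sign vector, so $\|y\|_p=d^{1/p}$. Let $p'$ be the conjugate exponent and let $\|u\|_{p'}\le1$.

Suppose first that $p\ge2$. The $r$ largest coordinates of $u$ in absolute value contribute at most $r^{1/p}$ to $|u(y)|$. Every other coordinate has absolute value at most $r^{-1/p'}$, so their squares sum to at most $r^{2/p-1}$. Hoeffding's inequality gives
$$\Pr\big[|u(y)|>3r^{1/p}\big]\le2e^{-2r}.$$
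For $p\le2$, we have $\|u\|_2\le d^{1/p-1/2}$, and the same bound holds at the threshold $3\sqrt r\,d^{1/p-1/2}$.

Since $2we^{-2r}<1$, some sign vector stays below the threshold for all $u_j$. By (3),
$$\tfrac54D\ge\tfrac13(d/r)^{1/\max\{p,2\}},$$
which proves the bound on $d$. For constant $D$ and polynomial $b$, it forces $p=\Omega(\log d)$. Conversely, the coordinate functionals have distortion $d^{1/p}$, which is bounded when $p=\Omega(\log d)$. $\square$
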